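\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{Restoring the Convergence Barrier: No Fixed Iteration Count for
Positively Rescaled Gradient Methods under the Polyak-{\L}ojasiewicz
Inequality in Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the Polyak-{\L}ojasiewicz (PL) inequality, multiplying the gradient flow by a positive scalar gain makes it converge within a time that does not depend on the initialization. We ask whether any choice of gains can do the same for the number of iterations, and show that the answer changes between dimensions two and three. We construct a nonconvex $C^\infty$ PL function on $\R^3$ with a unique minimizer such that, for every $N$, there are arbitrarily large balls of initial points from which $N$ gradient steps cannot even halve the distance to the minimizer. The step sizes may be any nonnegative numbers, chosen with full knowledge of the function, and the objective may increase without restriction. The bound also holds with arbitrary nonnegative heavy-ball or Nesterov momentum. The Hessian of the example is unbounded, but its growth can be made arbitrarily slow. For PL functions with a globally Lipschitz gradient and condition number $\kappa$, we show that an iteration count valid for all initial points must be $\Omega(\log\kappa)$ in the worst case, again in $\R^3$. A second example, in $\R^4$, covers step sizes of either sign without momentum. In the plane, by contrast, six suitably chosen gradient steps exactly minimize every PL function with a locally Lipschitz gradient and a unique minimizer, and five do not always suffice.
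\end{abstract}

\section{Introduction and Related Work}

The cost of a gradient method is measured in iterations, and the usual guarantees deteriorate as the initial point moves away from the solution. In continuous time this dependence can be removed. A stable system is finite-time stable if its trajectories reach the equilibrium in finite time \cite{bhat}, and fixed-time stable (FxTS) if this time is bounded over all initial conditions \cite{polyakov}. Normalizing the gradient flow gives the first property under suitable assumptions \cite{cortes}. A gain built from two powers of the gradient norm gives the second under the Polyak-{\L}ojasiewicz (PL) inequality \cite{gargpanagou,budhraja}. Similar rescalings apply to more general stable systems \cite{ozaslan,garg2026}.

Whether such flows can be discretized so as to converge in a fixed number of steps was left open in \cite{gargpanagou}. Budhraja, Baranwal, Garg and Hota \cite[Theorem 4]{budhraja} showed that, for suitably matched exponents, the Euler scheme with a small step $\eta$ enters a prescribed neighborhood of the minimizer in $O(1/\eta)$ iterations. They also proposed a momentum variant. In the underlying discretization result \cite{mvip}, however, the admissible step may depend on the initial point. It is known that explicit Euler schemes with a constant step can diverge from distant initial points for FxTS systems \cite{levant,efimov2017}. For homogeneous systems, the state-dependent steps of \cite{efimov2019} retain the bound on simulated time but use infinitely many iterations. Uniform iteration counts have been obtained with stronger operations, such as implicit steps \cite{consistent} or inversion of the gradient map \cite{rubaiyat}. These works leave open the possibility that a better gain, a better step-size rule, or momentum yields a fixed count.

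The lower bounds of optimization theory do not exclude this possibility, for three reasons: (1) the classical constructions \cite{nemirovski} and their PL counterpart \cite{yue} use a dimension that grows with the number of iterations; (2) the recent bounds for step-size and momentum schedules \cite{machen,jeong,mazhang} choose the function after the schedule; and (3) oracle bounds in fixed dimension, such as \cite{vavasis}, rely on hiding the function from the algorithm. Gains tailored to a function in fixed dimension are in fact powerful. On a strongly convex quadratic in $\R^n$, the reciprocals of the eigenvalues form a schedule that terminates in $n$ steps from every initial point. The closest work to ours is \cite{mudrik}, which treats the iteration count as a minimum-time control problem with coefficients chosen knowing the instance. There all past gradients may be combined, and the count is bounded by the dimension of a reachable span.

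In this paper, we show that no such bound survives when the method uses only a scalar gain and one momentum vector, with nonnegative coefficients. Under the assumptions of \cite[Theorem 4]{budhraja}, a single nonconvex function of three variables defeats all such methods, even when they are tuned to the function and the initial point (Theorem~\ref{thm:main}). To our knowledge, this is the first unbounded lower bound of this kind in fixed dimension. We then examine globally Lipschitz gradients (Theorems~\ref{thm:kappa} and \ref{thm:lip}) and, in dimension four and without momentum, negative step sizes (Theorem~\ref{thm:signed}). Finally, we show that dimension three is the smallest possible (Theorem~\ref{thm:plane}). Under the same assumptions, the worst-case number of optimally chosen nonnegative gradient steps needed to reach the minimizer is therefore
\[
1 \ \text{ for } n=1,\qquad 6\ \text{ for } n=2,\qquad \text{unbounded for } n\ge 3 .
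\]

The example confines the iterates to a spiral ramp. Spiral valleys are a classical source of counterexamples for gradient trajectories \cite{curry,absil}, and invariant cones are a standard tool in dynamical systems. The new requirement here is that the trap must contain entire rays, since a step may have any length.

\medskip
\noindent{\bf Notation}: We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and identify $\R^2$ with $\C$. A point of $\R^3$ is written as $x=(w,z)$ with $w=re^{\ii\phi}$, and $\bm e_r,\bm e_\phi,\bm e_z$ is the cylindrical orthonormal frame. The length of an interval $I$ is $|I|$.

\section{Preliminaries}

We consider the minimization of $f:\R^n\to\R$ under the following assumption, which combines Assumptions 1 and 2 of \cite{budhraja}.

\begin{assumption}\label{as:pl}
The function $f$ has a locally Lipschitz gradient and a unique minimizer $x^\star$, with value $f^\star$. There is $\mu>0$ such that $\frac12\|\nabla f(x)\|^2\ge\mu(f(x)-f^\star)$ for all $x\in\R^n$.
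\end{assumption}

Such a function has no critical point other than $x^\star$. Along the gradient flow, $\frac{d}{dt}\sqrt{f-f^\star}\le-\sqrt{\mu/2}\,\|\dot x\|$, and integration gives $f(x)-f^\star\ge\frac\mu2\|x-x^\star\|^2$ \cite{karimi}. In particular, $f$ is coercive. Our examples are built with the following lemma.

\begin{lemma}\label{lem:pl}
Let $H\in C^\infty(\R^n)$ satisfy $H\ge0$ and $x^\intercal\nabla H(x)\ge0$. Then
\begin{equation}\label{eq:f}
f(x)=\tfrac12\|x\|^2e^{H(x)}
\end{equation}
satisfies Assumption~\ref{as:pl} with $x^\star=\bm 0$ and $\mu=1$.
\end{lemma}
\begin{proof}
We have $f\ge\frac12\|x\|^2$ and $x^\intercal\nabla f=(2+x^\intercal\nabla H)f\ge2f$. Hence $\|\nabla f\|^2\ge4f^2/\|x\|^2\ge2f$ for $x\neq\bm0$.
\end{proof}

These functions even satisfy $x^\intercal\nabla f\ge f+\frac12\|x\|^2$, which is the quasi-strong convexity of \cite{necoara}.

\subsection{Rescaled Gradient Methods (RGM)}

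The fixed-time stable gradient flow (FxTS-GF) of \cite{gargpanagou} is
\begin{equation}\label{eq:flow}
\dot x=-\Big(c_1\|\nabla f(x)\|^{\frac{2-p_1}{p_1-1}}+c_2\|\nabla f(x)\|^{\frac{2-p_2}{p_2-1}}\Big)\nabla f(x),
\end{equation}
with $c_1,c_2>0$, $p_1>2$, $p_2\in(1,2)$, and $\dot x=\bm0$ at critical points. Under Assumption~\ref{as:pl}, it reaches $x^\star$ within a time independent of $x(0)$ \cite[Theorem 1]{budhraja}.

We call an iteration a \emph{rescaled gradient method} (RGM) if $v_0=\bm 0$ and
\begin{equation}\label{eq:rgm}
v_{k+1}=\beta_kv_k-\eta_k\nabla f(x_k+\gamma_kv_k),\qquad x_{k+1}=x_k+v_{k+1},
\end{equation}
where $\eta_k\ge0$ and $0\le\gamma_k\le\beta_k$. The coefficients need not be bounded, and they may depend on $f$, $x^\star$, $x_0$ and $k$ in any way.

The choice $\beta_k=\gamma_k=0$ contains the explicit Euler scheme for \eqref{eq:flow}, or for any other positive rescaling of the gradient flow, with any step-size control. The choices $\gamma_k=0$ and $\gamma_k=\beta_k$ give the heavy-ball method \cite{polyak} and Nesterov's method \cite{nesterov}. The class also contains the averaged form
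\[
m_{k+1}=(1-a_k)m_k+a_k\nabla f(x_k),\qquad x_{k+1}=x_k-b_km_{k+1},
\]
with $m_0=\bm0$, $a_k\in[0,1]$ and $b_k>0$. Thus it covers the momentum flow of \cite{budhraja} when that flow is discretized in this order with weights in $[0,1]$. Coordinate-wise gains and negative momentum are not covered.

We define the \emph{halving count} $\mathcal N(x_0)$ as the least $k$ for which some RGM achieves $\|x_k-x^\star\|\le\frac12\|x_0-x^\star\|$.

\section{An Invariant Spiral Ramp}

We first describe the geometry, without reference to a function. Define the \emph{ramp}
\[
\mathcal R=\big\{(re^{\ii\phi},z):\ r>0,\ \phi\in\R,\ re^{\phi}\le z\le re^{\phi+\pi}\big\}.
\]
Different turns of the ramp are disjoint, so each $x\in\mathcal R$ determines $\phi$ as a real number, and not only modulo $2\pi$. We call it the \emph{angle} of $x$. As $\phi\to-\infty$, the turns accumulate on the plane $z=0$.

Fix $\eps\in(0,\frac1{100}]$ and put
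\[
\Theta=\frac\pi2+\eps,\qquad B(\alpha)=e^{\pi-\alpha}(\cos\alpha+\sin\alpha).
\]
Since $B'(\alpha)=-2e^{\pi-\alpha}\sin\alpha$, the function $B$ increases on $[-2\eps,0]$ up to $B(0)=e^\pi$ and decreases on $[0,\Theta]$. Evaluating it at $-0.02$ and at $\frac\pi2\pm0.01$ gives
\begin{equation}\label{eq:B}
B>4\ \text{ on }[-2\eps,\Theta],\qquad B>20\ \text{ on }[-2\eps,0],\qquad B<5\ \text{ on }[\tfrac\pi2-\eps,\Theta].
\end{equation}

Consider a vector $v=(q,h)\in\C\times\R$ with $q=|q|e^{\ii\psi}\ne0$. We call the chosen real argument $\psi$ its \emph{heading}, and $h/(|q|e^\psi)$ the corresponding \emph{pitch}. For $x\in\mathcal R$ with angle $\phi$, let $\mathcal C(x)$ consist of $\bm0$ and the vectors that have a heading $\psi$ with
\begin{equation}\label{eq:cone}
-2\eps\le\psi-\phi\le\Theta,\qquad 1\le\frac{h}{|q|e^{\psi}}\le B(\psi-\phi).
\end{equation}

\begin{lemma}[\textbf{Rays Stay on the Ramp}]\label{lem:ray}
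Let $x\in\mathcal R$. Then $\mathcal C(x)$ is a convex cone. Let $v\in\mathcal C(x)$ have heading $\psi$, and let $x'=x+tv$ with $t\ge0$. Then $x'\in\mathcal R$, its angle $\phi'$ lies between $\phi$ and $\psi$, and $r'\ge r\cos\eps$. Moreover, $v\in\mathcal C(x')$, with the same heading.
\end{lemma}
\begin{proof}
The first condition in \eqref{eq:cone} confines $q$ to a sector of opening less than $\pi$. On this sector $q\mapsto|q|e^\psi$ is convex, because its Hessian has eigenvalues $0$ and $2e^\psi/|q|$. The function
\[
|q|e^\psi B(\psi-\phi)=e^{\pi+\phi}|q|\big(\cos(\psi-\phi)+\sin(\psi-\phi)\big)
\]
is linear in $q$. Hence $\mathcal C(x)$ is a convex cone.

By the definition of $\mathcal R$, the vector $x$ itself belongs to $\mathcal C(x)$, with heading $\phi$. Therefore $x'\in\mathcal C(x)$. Since $|\psi-\phi|\le\frac\pi2+\eps$, the horizontal part of $x'$ has modulus at least $r\cos\eps$ and an argument $\phi'$ between $\phi$ and $\psi$. Now \eqref{eq:cone} gives $1\le z'/(r'e^{\phi'})\le B(\phi'-\phi)\le e^\pi$, so $x'$ lies on the ramp with angle $\phi'$. Finally, $\psi-\phi'$ lies between $0$ and $\psi-\phi$. Thus $B(\psi-\phi')\ge B(\psi-\phi)$, and $v\in\mathcal C(x')$.
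\end{proof}

We say that a vector is \emph{tangential} at a ramp point of angle $\phi$ if it has a heading in $[\phi+\frac\pi2,\phi+\Theta]$ with pitch in $[1,3]$. By \eqref{eq:B}, it then belongs to the cone at that point. The next lemma shows that momentum cannot break out of the ramp either.

\begin{lemma}[\textbf{Invariance under Momentum}]\label{lem:step}
Let $x\in\mathcal R$, $v\in\mathcal C(x)$, $\eta\ge0$ and $0\le\gamma\le\beta$. Let $d$ be tangential at $y=x+\gamma v$, and put $v^+=\beta v+\eta d$ and $x^+=x+v^+$. Then
\[
x^+\in\mathcal R,\qquad v^+\in\mathcal C(x^+),\qquad|\phi^+-\phi|<4,\qquad r^+\ge r\cos^2\eps .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:ray}, $y\in\mathcal R$. Let $\phi_y$ be its angle, and let $\psi$ be the heading of $v$ if $v\ne\bm0$.

\smallskip\noindent
\textbf{Case 1:} $v=\bm0$ or $\psi\le\phi$. Then $\phi_y\in[\phi-2\eps,\phi]$, so the heading of $d$ lies in $[\phi+\frac\pi2-2\eps,\phi+\Theta]$. By \eqref{eq:B}, $d\in\mathcal C(x)$. Hence $v^+\in\mathcal C(x)$, and Lemma~\ref{lem:ray} gives all four claims.

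\smallskip\noindent
\textbf{Case 2:} $\psi>\phi$. Then $\phi\le\phi_y\le\psi\le\phi+\Theta$. Both $v$ and $d$ lie in $\mathcal C(y)$ and have headings in $[\phi_y,\phi_y+\Theta]$. The same is true of $v^+$ and of $x^+-y=(\beta-\gamma)v+\eta d$, unless they vanish. Lemma~\ref{lem:ray}, applied at $x$ and then at $y$, gives $x^+\in\mathcal R$, $r^+\ge r\cos^2\eps$ and $\phi^+\in[\phi_y,\phi_y+\Theta]$. In particular, $0\le\phi^+-\phi\le2\Theta<4$.

It remains to show that $v^+\in\mathcal C(x^+)$ when $v^+\ne\bm0$. Let $\psi^+$ be its heading, and set
\[
\alpha=\psi^+-\phi_y\in[0,\Theta],\qquad \alpha^+=\psi^+-\phi^+\in[-\Theta,\alpha].
\]
The pitch of $v^+$ lies in $[1,B(\alpha)]$. If $\alpha^+\ge0$, then $B(\alpha^+)\ge B(\alpha)$ and we are done.

Suppose that $\alpha^+<0$. Since $w^+-w$ has argument $\psi^+$, we have
\[
r\sin(\psi^+-\phi)=r^+\sin\alpha^+<0 .
\]
As $\psi^+-\phi\in[0,2\Theta]$, this forces $\psi^+-\phi>\pi$. Consequently $\alpha^+>\pi-2\Theta=-2\eps$ and $\alpha>\pi-\Theta=\frac\pi2-\eps$. By \eqref{eq:B}, $B(\alpha^+)>B(\alpha)$, so again $v^+\in\mathcal C(x^+)$.
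\end{proof}

\section{Lower Bound for Rescaled Gradient Methods}\label{sec:main}

We now construct a PL function whose negative gradient is tangential on long stretches of the ramp. The construction has two parameters:
\begin{itemize}
\item a smooth, positive, convex function $\Lambda$ on $(0,\infty)$ with $\Lambda'>0$;
\item radii $1\le R_5\le R_6\le\cdots$ tending to infinity, where the value $\infty$ is allowed.
\end{itemize}
Fix smooth functions $\chi,\theta,\zeta:\R\to[0,1]$ as follows. The function $\chi$ equals $1$ on $[-\frac14,\pi+\frac14]$ and vanishes outside $[-\frac12,\pi+\frac12]$. The function $\theta$ has compact support in $(-1,1)$, and $\sum_{j\in\mathbb Z}\theta(t+j)=1$. The function $\zeta$ is nondecreasing, vanishes on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.

For $r,z>0$, put $s=z/r$ and $u=\ln s-\phi$. Let $\mathcal U\supset\mathcal R$ be the open set on which the argument $\phi$ can be chosen with $u\in(-1,2\pi-1)$. This choice is unique and smooth, and on $\mathcal R$ it is the angle. On $\mathcal U$ define
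\[
T=-\phi-10se^{\phi},\qquad H_j=\chi(u)\,\theta(\phi+j)\,\Lambda(T)\quad(j\ge5),
\]
where $H_j$ is zero if a cutoff vanishes, and is extended by zero outside $\mathcal U$. On the support of $H_j$ we have $\phi<-4$ and $10se^\phi=10e^{u+2\phi}<1$. Hence $T\in[-\phi-1,-\phi]$ is positive there. The support meets the unit sphere in a compact subset of $\mathcal U$, so $H_j$ is smooth on $\R^3\setminus\{\bm0\}$. It is nonnegative and constant along rays from the origin.

Let $f$ be given by \eqref{eq:f} with
\begin{equation}\label{eq:H}
H(x)=\sum_{j\ge5}\zeta\big(\|x\|/R_j\big)H_j(x).
\end{equation}
The sum is locally finite, vanishes near the origin, and is nondecreasing along rays from the origin. By Lemma~\ref{lem:pl}, $f$ is $C^\infty$ and satisfies Assumption~\ref{as:pl}. Each term of \eqref{eq:H} switches on one more piece of the ramp as the distance from the minimizer grows.

\begin{lemma}[\textbf{Confinement}]\label{lem:conf}
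Let $N\ge1$ and $D\ge6$ be integers, let $J=D+8N+2$, and suppose that
\begin{equation}\label{eq:eps}
232e^{-2D}+\frac{2}{\Lambda'(D-1)}\le\eps\le\frac1{100}.
\end{equation}
Let $x_0\in\mathcal R$ have angle $\phi_0\in[-D-4N-1,-D-4N]$, and let $r_0\cos^{2N}\eps>2R_J$. Then every RGM satisfies
\[
\|x_k\|\ge0.99\,\|x_0\|\cos^{2k}\eps\qquad\text{for }0\le k\le N .
\]
\end{lemma}
\begin{proof}
We first show that $-\nabla f(y)$ is tangential at every $y\in\mathcal R$ with angle in $(-J,-D)$ and $\|y\|>2R_J$. Near such a point the cutoffs in \eqref{eq:H} sum to one, so $H=\Lambda(T)$. Put
\[
\sigma=10se^\phi,\qquad \tau=\frac{2}{\Lambda'(T)(1+s^2)} .
\]
Using $r\nabla\phi=\bm e_\phi$, $r\nabla s=\bm e_z-s\bm e_r$ and $r\nabla\ln\|x\|=(\bm e_r+s\bm e_z)/(1+s^2)$, we obtain
\begin{equation}\label{eq:grad}
-\frac{r\,\nabla f}{\Lambda'(T)f}=(1+\sigma)\bm e_\phi-(\sigma+\tau)\bm e_r+e^\phi(10-\tau e^u)\bm e_z .
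\end{equation}
Here $\sigma\le10e^{\pi+2\phi}\le232e^{-2D}$ and $T\ge D-1$, so $0<\sigma+\tau\le\eps$ by \eqref{eq:eps}. The horizontal part of \eqref{eq:grad} therefore has modulus in $[1,1.02]$ and heading
\[
\psi=\phi+\frac\pi2+\arctan\frac{\sigma+\tau}{1+\sigma}\in\Big[\phi+\frac\pi2,\ \phi+\Theta\Big].
\]
Moreover, $10-\tau e^u\in[9.7,10]$ and $e^{\psi-\phi}\in[4.8,4.9]$. Thus the pitch lies in $[1.9,2.1]$, and the vector is tangential.

We now prove by induction that, for $k\le N$,
\[
x_k\in\mathcal R,\qquad v_k\in\mathcal C(x_k),\qquad|\phi_k-\phi_0|\le4k,\qquad r_k\ge r_0\cos^{2k}\eps .
\]
This holds for $k=0$. Suppose that it holds for some $k<N$. By Lemma~\ref{lem:ray}, the point $y=x_k+\gamma_kv_k$ lies on the ramp, its angle is within $4k+2<4N$ of $\phi_0$, and $\|y\|\ge r_0\cos^{2k+1}\eps>2R_J$. Hence $-\nabla f(y)$ is tangential at $y$, and Lemma~\ref{lem:step} completes the induction. Finally, $z_0/r_0\le e^{\pi-6}$ gives $r_0\ge0.99\|x_0\|$.
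\end{proof}

\begin{lemma}[\textbf{Hessian Bound}]\label{lem:hess}
For each $J\ge5$ there is $L_J\ge1$, depending on $\Lambda$ but not on the radii, such that $\|\nabla^2f(x)\|\le L_J$ whenever $\|x\|\le R_{J+1}$. For $\Lambda(t)=400t$, one can take $L_J=e^{CJ}$ with an absolute constant $C$.
\end{lemma}
\begin{proof}
On this ball only the terms $j\le J$ occur, and $H\le\Lambda(J+1)$. The derivatives of order $m\le2$ of $H_j$ and of $\zeta(\|x\|/R)$ are $O(\|x\|^{-m})$, uniformly in $R$. Hence $\|x\|\|\nabla H\|+\|x\|^2\|\nabla^2H\|\le M_J$, where $M_J$ does not depend on the radii. From
\[
\nabla^2f=e^H\Big(I+x\nabla H^\intercal+\nabla H\,x^\intercal+\tfrac12\|x\|^2\big(\nabla^2H+\nabla H\nabla H^\intercal\big)\Big)
\]
we get $\|\nabla^2f\|\le e^{\Lambda(J+1)}(1+M_J)^2$.

On the unit sphere, within the support of $H_j$, we have $e^{-j-2}\le s\le1$. The first and second derivatives of $\phi$ and $T$ are bounded there by an absolute constant, and those of $u$ are $O(e^{2j})$. For $\Lambda(t)=400t$ this yields $M_J=O(e^{3J})$, which proves the last claim.
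\end{proof}

We can now state the main result.

\begin{theorem}[\textbf{No Fixed Iteration Count}]\label{thm:main}
Let $n\ge3$. There is $f\in C^\infty(\R^n)$ satisfying Assumption~\ref{as:pl}, with $x^\star=\bm0$ and $\mu=1$, such that for every $N$ the set $\{x_0:\mathcal N(x_0)>N\}$ contains balls of arbitrarily large radius. Moreover, given any nondecreasing unbounded $\omega:[0,\infty)\to[1,\infty)$, either one of the following can be arranged in addition:
\begin{enumerate}
\item[(a)] for every $R\ge3$, some $x_0$ with $\|x_0\|=R$ has $\mathcal N(x_0)>\omega(R)$;
\item[(b)] $\|\nabla^2f(x)\|\le\omega(\|x\|)$ for all $x$.
\end{enumerate}
\end{theorem}
\begin{proof}
First let $n=3$. Take $\Lambda(t)=50t^2$ and any finite radii. Given $N\ge1$, set
\[
D=N+6,\qquad J=9N+8,\qquad \eps=\frac1{20(N+5)} .
\]
Each term on the left of \eqref{eq:eps} is at most $\frac1{50(N+5)}$, so \eqref{eq:eps} holds. Also, $\cos^{2N}\eps\ge1-N\eps^2\ge0.99$. Lemma~\ref{lem:conf} therefore applies to every $x_0$ in
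\[
\mathcal S_N=\big\{x\in\mathcal R:\ -5N-7\le\phi\le-5N-6,\ \ \|x\|\ge3R_{9N+8}\big\},
\]
and gives $\|x_k\|\ge0.98\|x_0\|$ for all $k\le N$. The set $\mathcal S_N$ is the part of a cone with nonempty interior that lies outside a ball. It thus contains arbitrarily large balls.

For (a), choose strictly increasing integers $N_m\ge\omega(3m+3)$ for $m\ge1$, and let $R_j=\min\{m\ge1: j\le9N_m+8\}$. Given $R\ge3$, put $m=\lfloor R/3\rfloor$. Then $3R_{9N_m+8}\le R$, so $\mathcal S_{N_m}$ contains a point of norm $R$. Its halving count exceeds $N_m\ge\omega(R)$.

For (b), choose increasing radii with $\omega(R_J)\ge L_J$ and $R_J\to\infty$. On $R_J\le\|x\|\le R_{J+1}$, Lemma~\ref{lem:hess} gives $\|\nabla^2f(x)\|\le L_J\le\omega(\|x\|)$. On $\|x\|\le R_5$, the Hessian is the identity.

For $n>3$, use $f(x)+\frac12\|x'\|^2$ with $x'\in\R^{n-3}$. Assumption~\ref{as:pl} and the Hessian bound are preserved, and the first three coordinates of an RGM form an RGM for $f$. If $x_0\in\mathcal S_N$ and $\|x_0'\|\le\|x_0\|$, then $0.98\|x_0\|>\frac12\|(x_0,x_0')\|$. All the claims follow.
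\end{proof}

Thus no RGM brings every initial point into a common bounded set within a fixed number of iterations, although FxTS-GF minimizes the same function in fixed time. The dependence on the initial point in \cite[Theorem 4]{budhraja} cannot be removed by redesigning the gain or the step sizes. By (a), it cannot even be bounded in terms of $n$, $\mu$, the accuracy and $\|x_0-x^\star\|$.

The obstruction concerns fixed-time convergence specifically. Our function equals $\frac12\|x\|^2$ near the origin. From any initial point, sufficiently small steps enter this region, and one unit step then terminates exactly.

The restriction on memory cannot simply be dropped. If $x_k$ minimizes $f$ over $x_0+\operatorname{span}\{\nabla f(x_0),\dots,\nabla f(x_{k-1})\}$, the gradients are mutually orthogonal, and so $x_n=x^\star$ under Assumption~\ref{as:pl}. This is the classical argument behind conjugate directions; see also \cite{mudrik}.

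\section{Smoothness Analysis}

Assumption~\ref{as:pl} does not bound the Hessian globally. We give two results for functions that do have such a bound. The first keeps the PL inequality and shows that the conditioning must enter the iteration count, which is not the case for quadratics.

\begin{theorem}[\textbf{Dependence on the Condition Number}]\label{thm:kappa}
There are absolute constants $c,\kappa_0>0$ with the following property. For $n\ge3$ and $\kappa\ge\kappa_0$, there is $f\in C^\infty(\R^n)$ with a $\kappa$-Lipschitz gradient that satisfies Assumption~\ref{as:pl} with $x^\star=\bm0$ and $\mu=1$, and there are initial points of arbitrarily large norm from which every RGM obeys
\[
\|x_k\|\ge0.99\,(0.9999)^k\|x_0\|\qquad\text{for all }k\le c\ln\kappa .
\]
\end{theorem}
\begin{proof}
Let $C$ be as in Lemma~\ref{lem:hess}, and put $c=1/(16C)$, $\kappa_0=e^{16C}$ and $N=\lfloor c\ln\kappa\rfloor\ge1$. Take $\Lambda(t)=400t$, $D=6$, $\eps=\frac1{100}$ and $J=8N+8$, so that \eqref{eq:eps} holds. Set $R_j=1$ for $j\le J$ and $R_j=\infty$ otherwise. By Lemma~\ref{lem:hess}, $\|\nabla^2f\|\le e^{16CN}\le\kappa$ everywhere. Lemma~\ref{lem:conf} gives the bound, since $\cos^2\eps\ge0.9999$. For $n>3$, add $\frac12\|x'\|^2$ and start with $x_0'=\bm0$.
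\end{proof}

The second result weakens the PL inequality by a logarithmic factor at infinity. This is too mild to affect the fixed-time convergence of the flow.

\begin{theorem}[\textbf{Separation with a Lipschitz Gradient}]\label{thm:lip}
For $n\ge3$, there is $g\in C^\infty(\R^n)$ with a $3$-Lipschitz gradient and unique minimizer $\bm0$ such that the following hold. For all $c_1,c_2>0$, $p_1>2$ and $p_2\in(1,2)$, FxTS-GF applied to $g$ reaches $\bm0$ in fixed time. For every $N$, the halving count of $g$ exceeds $N$ on arbitrarily large balls.
\end{theorem}
\begin{proof}
Take the function $f$ constructed for Theorem~\ref{thm:main}(b) with $\omega(t)=\ln(e+t^2/2)$, and put $\ell=\ln(e+f)$. Since $f\ge\frac12\|x\|^2$, we have $\|\nabla^2f\|\le\ell$ and $\|\nabla f\|\le\|x\|\,\omega(\|x\|)\le\sqrt{2f}\,\ell$. Define $g(x)=\int_0^{f(x)}dt/\ln(e+t)$. Then
\[
\nabla g=\frac{\nabla f}{\ell},\qquad\|\nabla^2g\|\le\frac{\|\nabla^2f\|}{\ell}+\frac{\|\nabla f\|^2}{(e+f)\ell^2}\le3 .
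\]
The two gradients are positively proportional, so $f$ and $g$ have the same RGM trajectories and the same halving counts.

By the PL inequality, $\|\nabla g\|\ge\rho(f)$, where $\rho(t)=\sqrt{2t}/\ln(e+t)$. Put $a_i=p_i/(p_i-1)$, so that $a_1<2<a_2$. Along FxTS-GF for $g$,
\[
\dot f=-\ell\,\big(c_1\|\nabla g\|^{a_1}+c_2\|\nabla g\|^{a_2}\big)\le-c_1\rho(f)^{a_1}-c_2\rho(f)^{a_2}.
\]
The settling time is therefore at most $\int_0^1\frac{dt}{c_1\rho(t)^{a_1}}+\int_1^\infty\frac{dt}{c_2\rho(t)^{a_2}}<\infty$.
\end{proof}

\section{Step Sizes of Either Sign}

A negative step can leave the ramp. With one more dimension, we can build a trap that contains whole lines.

\begin{theorem}[\textbf{Signed Step Sizes}]\label{thm:signed}
For $n\ge4$, there is $f\in C^\infty(\R^n)$ satisfying Assumption~\ref{as:pl}, with $x^\star=\bm0$ and $\mu=1$, that has the following property. For every $N$, there are arbitrarily large balls of initial points from which the iteration $x_{k+1}=x_k-\eta_k\nabla f(x_k)$ obeys $\|x_k\|>\frac12\|x_0\|$ for all $k\le N$ and all real step sizes.
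\end{theorem}
\begin{proof}
Let $n=4$ and write $x=(re^{\ii\phi},\xi)\in\C^2$. We first fix $N$. Below, $\delta>0$ is small, and the constants in $O(\cdot)$ depend only on $N$. Put
\[
Y=\frac{\xi}{\delta r},\qquad \Gamma(\phi)=\phi e^{\ii\phi},\qquad E=Y-\Gamma(\phi).
\]
Since $|\Gamma(\phi+2\pi j)-\Gamma(\phi)|=2\pi|j|$, a point with $r>0$ has at most one real argument $\phi$ for which $|E|<\pi$. Let $\mathcal T=\{|\phi|\le2N+1,\ |E|\le3\}$. Choose a smooth cutoff $\chi_N(\phi,E)\ge0$ that equals $1$ near $\mathcal T$ and has compact support in $\{|\phi|<2N+2,\ |E|<\pi\}$. Define
\[
G_N=\chi_N(\phi,E)\Big(\delta^{-2}(2N+3-\phi)-\operatorname{Re}\big(\overline{\Gamma'(\phi)}\,Y\big)\Big),
\]
extended by zero. This function is smooth off the origin and constant along rays from the origin. For small $\delta$ it is nonnegative.

Suppose that $f=\frac12\|x\|^2e^{G_N}$ near a point $x\in\mathcal T$. Differentiation gives
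\[
d:=-\delta^2r\,\frac{\nabla f}{f}=\big(\ii e^{\ii\phi},\ \delta\,\Gamma'(\phi)\big)+O(\delta^2).
\]
Every step of either sign has the form $x^+=x+r\tan(h)\,d$ with $|h|<\frac\pi2$. Uniformly in $h$,
\[
\frac{\cos h}{r}\,x^+=\Big(e^{\ii(\phi+h)},\ \delta\big(Y\cos h+\Gamma'(\phi)\sin h\big)\Big)+O(\delta^2).
\]
Hence $r^+\ge(1-O(\delta^2))r$, we may take $\phi^+=\phi+h+O(\delta^2)$, and $Y^+=Y\cos h+\Gamma'(\phi)\sin h+O(\delta)$. Since $|\Gamma''+\Gamma|=2$, variation of constants yields
\[
\big|\Gamma(\phi+h)-\Gamma(\phi)\cos h-\Gamma'(\phi)\sin h\big|
=\Big|\int_0^h(\Gamma''+\Gamma)(\phi+t)\sin(h-t)\,dt\Big|\le2(1-\cos h).
\]
It follows that
\[
|E^+|\le|E|\cos h+2(1-\cos h)+O(\delta)\le\max\{|E|,2\}+O(\delta).
\]
Start with $|\phi_0|\le1$ and $|E_0|\le2$, and note that $r_0\ge(1-O(\delta^2))\|x_0\|$. For $\delta$ small enough, induction gives, for all $k\le N$,
\begin{equation}\label{eq:tube}
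|\phi_k|\le1+2k,\qquad|E_k|\le2+k/N,\qquad \|x_k\|\ge r_k\ge0.98\|x_0\| .
\end{equation}
In particular, the iterates remain in $\mathcal T$.

We now combine all $N$ in one function. The open cones $\mathcal W_N=\{(w,\xi):|\xi-Nw|<|w|/2\}$ are pairwise disjoint. Let $U_N$ be a unitary map that takes the complex line $\xi=Nw$ to the line $\xi=0$. On the support of $G_N$ we have $|\xi|=O(\delta r)$. We can therefore decrease $\delta=\delta_N$ until the support of $G_N\circ U_N$ in $\R^4\setminus\{\bm0\}$ lies in $\mathcal W_N$. Apply Lemma~\ref{lem:pl} with
\[
H(x)=\sum_{N\ge1}\zeta(\|x\|/N)\,G_N(U_Nx).
\]
On $\mathcal W_N\cap\{\|x\|>2N\}$ we have $H=G_N\circ U_N$. Hence the induction proving \eqref{eq:tube} applies, in the coordinates $U_Nx$, whenever $\|x_0\|\ge3N$. These initial points contain arbitrarily large balls. The extension to $n>4$ is as in Theorem~\ref{thm:main}.
\end{proof}

\section{Fixed Iteration Count in the Plane}

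The ramp uses a third coordinate to keep its turns apart. In the plane, the reachable points eventually surround the minimizer, and this forces termination.

\begin{theorem}[\textbf{Six Steps in the Plane}]\label{thm:plane}
Let $f\in C^1(\R^2)$ be coercive with a unique critical point $x^\star$; in particular, $f$ may be any planar function satisfying Assumption~\ref{as:pl}. For every $x_0$ there are $\eta_0,\dots,\eta_5\ge0$ such that the iteration $x_{k+1}=x_k-\eta_k\nabla f(x_k)$ gives $x_6=x^\star$. Five nonnegative steps do not always suffice, even under Assumption~\ref{as:pl} with a globally Lipschitz gradient.
\end{theorem}
\begin{proof}
\textbf{Part 1: Six steps suffice.} Let $x^\star=0$, and suppose that no six steps reach it. For $k\le5$, regard $x_k$ as a continuous function of the schedule in $[0,\infty)^k$. It never vanishes, and $-\nabla f(x_k)$ never points at the origin. Thus the signed angle $\alpha_k\in(-\pi,\pi)$ from $x_k$ to $-\nabla f(x_k)$ is continuous.

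Let $\phi_k$ be the continuous argument of $x_k$ that equals a fixed argument of $x_0$ at the zero schedule. Put $\psi_k=\phi_k+\alpha_k$, and let $I_k$ be the range of $\psi_k$. These ranges are intervals, and $I_k\subseteq I_{k+1}$ because a step may be zero. Along any step, $\phi_{k+1}$ lies between $\phi_k$ and $\psi_k$.

We claim the following. If $1\le k\le4$ and $[a,b]$ lies in the interior of $I_k$, then there is $R>0$ such that, for all $r\ge R$ and $\vartheta\in[a,b]$, some schedule gives
\begin{equation}\label{eq:sector}
x_{k+1}=re^{\ii\vartheta},\qquad\phi_{k+1}=\vartheta .
\end{equation}
Indeed, take a segment in $[0,\infty)^k$ with $\psi_k<a$ at one end and $\psi_k>b$ at the other. On this segment $x_k$ is bounded. For large $r$, the vector $re^{\ii\vartheta}-x_k$ therefore has a continuous argument that is uniformly close to $\vartheta$. By the intermediate value theorem, this argument equals $\psi_k$ somewhere on the segment, and one more step reaches $re^{\ii\vartheta}$. Since $|\phi_{k+1}-\psi_k|<\pi$, we have $|\phi_{k+1}-\vartheta|<2\pi$, which proves \eqref{eq:sector}.

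By coercivity, $f$ has a positive derivative somewhere along the first ray. There the descent direction makes an obtuse angle with $-\nabla f(x_0)$. Hence $|I_1|>\frac\pi2$.

Next, let $1\le k\le3$, let $a<b$ be as in the claim, and minimize $f(re^{\ii\vartheta})$ over $[R,\infty)\times[a,b]$. At a minimizer, $\partial_rf\ge0$. Also $\partial_\vartheta f\ne0$, since otherwise the negative gradient would point at the origin. If $\partial_\vartheta f<0$, then $\vartheta=b$ and $\alpha_{k+1}\ge\frac\pi2$. If $\partial_\vartheta f>0$, then $\vartheta=a$ and $\alpha_{k+1}\le-\frac\pi2$. In both cases $|I_{k+1}|\ge b-a+\frac\pi2$. Taking the supremum over $[a,b]$ gives $|I_{k+1}|\ge|I_k|+\frac\pi2$.

Consequently $|I_4|>2\pi$. By \eqref{eq:sector}, five steps reach every point of some set $\{\|x\|\ge R\}$. At a minimizer of $f$ over this set, $\nabla f(x)$ is a positive multiple of $x$. A sixth step then reaches the origin, which is a contradiction.

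\smallskip\noindent
\textbf{Part 2: Five steps do not suffice.} Let $P$ be smooth and $2\pi$-periodic, with $P'=-200$ on $[0,2\pi-\frac1{10}]$. Let $Q:\R\to[0,\frac1{10}]$ be smooth and nondecreasing, with $Q'$ compactly supported and $Q'(0)=2$. Define
\[
f(re^{\ii\phi})=\tfrac12r^2e^{P(\phi+Q(\ln r))},\qquad\text{so that}\qquad \frac{r\,\nabla f}{f}=(2+P'Q')\,\bm e_r+P'\bm e_\phi .
\]
Since $Q'$ is bounded, the last vector is bounded away from zero. The ratio $f/r^2$ is also bounded away from zero, so the PL inequality holds. The gradient is continuous and the Hessian is bounded off the origin, so the gradient is globally Lipschitz.

For $\phi\in[0,2\pi-\frac15]$, the negative gradient is a positive multiple of $\bm e_\phi+(Q'-\frac1{100})\bm e_r$. A step from such a point misses the origin and increases $\phi$ by an amount in $[0,\frac\pi2+\frac1{100}]$. From $x_0=1$, the first step increases $\phi$ by less than $\frac\pi4$. Thus $x_0,\dots,x_4$ have arguments in $[0,\frac{7\pi}4+\frac3{100}]\subset[0,2\pi-\frac15]$, and $x_5\ne0$.
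\end{proof}

Taking at each point the first step of a shortest schedule defines a gain $\eta(x)$ under which every trajectory terminates within six iterations. This applies, for example, to the Rosenbrock function used in the experiments of \cite{budhraja}. It is an existence statement: the gain depends on $f$, it need not be continuous, and the intermediate iterates may be far from $x^\star$. In dimension one, the negative gradient always points at $x^\star$, so one step suffices.

\section{Conclusion}

We have determined when a scalar rescaling of the gradient can give a fixed number of iterations for all PL functions with a locally Lipschitz gradient and a unique minimizer. It can in dimensions one and two, where the optimal counts are one and six. From dimension three on, it cannot with nonnegative gains, even with full knowledge of the function and nonnegative heavy-ball or Nesterov momentum. From dimension four on, negative step sizes do not help gradient descent either. A discretization with a truly fixed count must therefore use stronger assumptions or other operations, such as implicit steps, matrix gains, negative momentum or more memory. Our results do not decide whether some finite count exists in each fixed dimension $n\ge3$ when the PL inequality is combined with convexity or with a globally Lipschitz gradient. In the latter case, such a count must grow at least logarithmically with the condition number.

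\end{document}
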